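# Where the Landing Method Lands on the Random Generalized Stiefel Manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic landing method enforces $X^\top BX=I_p$ using mini-batch covariances in place of $B$. Its attracting term is an unbiased estimate of a normal vector, so one might expect it not to influence which feasible point is reached. We show that it selects one specific distribution. Take Gaussian data, a batch size $r$ proportional to the dimension $n$, no objective, and any stable constant step-size. The iterate then forgets its starting point and approaches a Gaussian matrix with column covariance $r^{-1}(B+\gamma I)^{-1}$, where $\operatorname{Tr}[B(B+\gamma I)^{-1}]=r$. The ridge parameter $\gamma$ is positive for $r<n$ and negative for $r>n$. Past an explicit critical batch size, a positive fraction of the iterate condenses on the bottom of the spectrum of $B$. The same law selects among the solutions of a class of degenerate generalized eigenvalue problems. It also overrides a general objective once the attraction parameter is much larger than $r$.

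## 1 Introduction

Whitening, canonical correlation analysis (CCA) and the generalized eigenvalue problem (GEVP) all constrain $p$ linear features to be uncorrelated with unit variance. They are instances of

$$\min f(X)\quad\text{s.t.}\quad X\in\mathrm{St}_B(p,n)=\{X\in\mathbb R^{n\times p}:X^\top BX=I_p\},\tag{1}$$

where $B$ is the covariance of the data. Vary, Ablin, Gao and Absil [19] solve (1) without forming $B$. At each iteration their *landing* method draws a stochastic gradient $\nabla f_\xi$ and two independent sample covariances $B_\zeta,B_{\zeta'}$ of batch size $r$. It then moves to

$$X^+=X-2\eta\,\mathrm{skew}\big(\nabla f_\xi(X)X^\top B_\zeta\big)B_{\zeta'}X-2\eta\omega\,B_{\zeta'}X\big(X^\top B_\zeta X-I_p\big).\tag{2}$$

Here $\eta$ is the step-size and $\omega$ is the attraction parameter. The mean of the last term is normal to the manifold and vanishes on it, but its noise does not vanish there. Existing analyses treat this noise as an error to be bounded.

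This paper asks what the noise does: *when the objective leaves the choice open, where on the manifold does the method land?*

Consider first $f=0$, with Gaussian data and $r$ proportional to $n$. We prove that, below a critical batch size and after $k\gg r$ iterations,

$$X_k\approx\frac1{\sqrt r}(B+\gamma I)^{-1/2}G,\qquad\text{where}\quad\operatorname{Tr}\big[B(B+\gamma I)^{-1}\big]=r.\tag{3}$$

The matrix $G$ is standard Gaussian, and the error tends to zero in Frobenius norm. The trace in (3) is the number of degrees of freedom of ridge regression with penalty $\gamma$. Thus the batch size sets a ridge penalty, although none appears in (2). The law does not depend on $\eta$, $\omega$ or the starting point. Table 1 lists the regimes.

| Batch size | Ridge parameter | Where the iterate lands |
|---|---|---|
| $r<n$ | $\gamma>0$ | tilted towards high-variance directions |
| $r=n$ | $\gamma=0$ | $B^{1/2}X$ is a uniformly random frame |
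| $n<r<\alpha_cn$ | $\gamma<0$ | tilted towards low-variance directions |
| $r>\alpha_cn$ | $\gamma=-\lambda_{\min}(B)$ | a fraction $1-\alpha_cn/r$ sits at the bottom of the spectrum |

*Table 1. Limiting behavior of (2) for $f=0$. The critical ratio $\alpha_c$ is defined in (4).*

A heuristic explains the formula. Let $p=1$ and $B=\mathrm{diag}(\beta_i)$, and put $q_i=\beta_ix_i^2$ and $s=2\eta\omega(x^\top B_\zeta x-1)$. One step multiplies $q_i$ by $(1-\beta_is)^2\approx\exp(-2\beta_is-\beta_i^2s^2)$. The noise in the second batch adds $\beta_i^2s^2/r$ on average. These effects balance at $q_i=\beta_i/(r(\beta_i+\gamma))$ with $\gamma=2\mathbb E[s]/\mathbb E[s^2]$, and the constraint $\sum_iq_i=1$ fixes $\gamma$.

After a review of related work, we proceed as follows.

- Section 2 treats any recursion that stays near the manifold by taking random normal steps. A merit function that is insensitive to these steps at first order gives the law (3) (Theorem 2.6) and the condensation transition (Theorem 2.7).
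- Section 3 applies this theory to (2). We identify the solution selected in a degenerate GEVP (Theorem 3.4). For a general objective, we show that the method stops optimizing when $\omega$ passes the order of $r$ (Theorem 3.5).
- Section 4 works out three examples.

**Notation and terminology.** The Frobenius and spectral norms are $\|\cdot\|$ and $\|\cdot\|_2$, and $\mathrm{skew}(M)=(M-M^\top)/2$. A standard Gaussian matrix has independent $N(0,1)$ entries. All limits are taken as $r\to\infty$ with $p$ fixed, and constants $c,C>0$ do not depend on $r$.

For random matrices, $Y_k=\mathcal O(\epsilon_r)$ means that $\sup_k(\mathbb E\|Y_k\|^q)^{1/q}\le C_q\epsilon_r$ for every finite $q$, and $o(\epsilon_r)$ is defined likewise. We write $\mathcal O_P(1)$ for asymptotic boundedness in probability and $o_P(1)$ for convergence to zero in probability. Laws are compared through

$$d(Y,Y')=\inf\mathbb E\min\{1,\|Y-Y'\|\},$$

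where the infimum is over couplings. This distance controls all bounded Lipschitz functions of the whole matrix.

### 1.1 Prior work related to landing on random constraints

**Landing methods.** The landing iteration originates with Ablin and Peyré [1] on the orthogonal group. Vary et al. [19] introduced (2) and bounded stationarity and infeasibility for decaying step-sizes, assuming that the iterates remain in a safe region. Their CCA experiment uses a constant step-size with $n=392$ and $r=512$, which motivates our scaling. Goyens et al. [11] randomize the standard Stiefel constraint deliberately, to make iterations cheaper.

**Other infeasible methods.** Jiang et al. [14] obtain $\epsilon$-stationarity for a penalty formulation of (1) from order $\epsilon^{-4}$ samples. Cui et al. [7] reach order $\epsilon^{-3}$ for general stochastic equality constraints. Guarantees of this type do not distinguish between solutions.

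### 1.2 Existing results on implicit regularization

**Drift along a manifold of minimizers.** Stochastic gradient descent with label noise drifts towards flat minimizers [5, 8, 17]. Li et al. [17] derive a limiting diffusion for vanishing step-sizes from Katzenberger's theorem [15]. For the landing penalty, flatness means small $\|BX\|$, which agrees with the limit $r/n\to\infty$ of Table 1.

**High-dimensional limits.** Deterministic limits for summary statistics of stochastic gradient descent are developed in [3, 6]. For $r<n$, the equation for $\gamma$ in (3) is familiar from a single rank-$r$ sketch [9] and from ridgeless regression [12]. Condensation at a spectral edge is classical in the spherical model [4] and in Kingman's mutation–selection model [16].

**Comparison with the present work.** To our knowledge, the limiting distribution of a landing method on a random manifold has not been studied. The small-step theory gives a diffusion in fixed dimension. Here the step-size is fixed, the drift competes with noise in a growing number of directions, and we solve for the resulting equilibrium. We obtain the law of the entire iterate at every ratio $r/n$, with the condensed part described through its mass and spectral location. Our merit function is a matrix form of Volterra's function from population dynamics [13], corrected in the manner of the perturbed test function method.

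## 2 Landing with a General Random Normal Step

This section isolates the properties of (2) that produce the law (3). We work in dimension $m$, with the whitened variable $Z=B^{1/2}X$.

**Assumption 2.1 (Spectrum).** The entries of $B=\mathrm{diag}(\beta_1,\dots,\beta_m)$ lie in a fixed interval $[b_-,b_+]\subset(0,\infty)$. Moreover, $r/m\to\alpha\in(0,\infty)$, and $m^{-1}\sum_i\delta_{\beta_i}$ converges weakly to a measure $\mu$.

Put $\rho=\mu/\alpha$ and

$$\alpha_c=\int\frac{\beta}{\beta-b_-}\,d\mu(\beta)\in(1,\infty].\tag{4}$$

If $\alpha<\alpha_c$, monotonicity gives a unique $\gamma>-b_-$ such that

$$\int\frac{\beta}{\beta+\gamma}\,d\rho(\beta)=1.\tag{5}$$

**Assumption 2.2 (Random normal step).** The process $Z_k\in\mathbb R^{m\times p}$ is adapted to a filtration $(\mathcal F_k)$, with conditional expectations $\mathbb E_k$, and

$$Z_{k+1}=Z_k-BZ_k(S_k+D_k)-r^{-1/2}BG_kS_k+R_k.\tag{6}$$

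The matrices $S_k,D_k,G_k,R_k$ are $\mathcal F_{k+1}$-measurable, and:

1. $h_k=Z_k^\top Z_k-I$ satisfies $\|h_k\|\le1/2$ and $h_k=\mathcal O(r^{-1/2})$;
2. $S_k$ is symmetric, $S_k=\mathcal O(r^{-1/2})$, and $\mathbb E_k[S_k^2]\succeq(v/r)I$ for a constant $v>0$;
3. $G_k$ is standard Gaussian and independent of $(\mathcal F_k,S_k)$;
4. $D_k=\mathcal O(1/r)$, $R_k=\mathcal O(1/r)$ and $\mathbb E_k[R_k]=o(1/r)$.

The rule that chooses $S_k$ is otherwise arbitrary. This is why the limit will not depend on $\eta$ or $\omega$.

We follow each row of $Z_k$ through two $p\times p$ matrix functions of its eigenvalue $\beta$. With $F_k=I-\beta(S_k+D_k)$, define

$$\Phi_0=I,\quad\Phi_{k+1}=\Phi_kF_k,\qquad P_0=0,\quad P_{k+1}=F_k^\top(P_k+\beta^2S_k^2)F_k.\tag{7}$$

The first transports the starting point, and the second accumulates the injected noise. Let $z_{k,i}$ be the rows of $Z_k$, and let $U_k$ have rows $z_{0,i}\Phi_k(\beta_i)$. In the next three lemmas, $T\ge2$ is a fixed integer.

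**Lemma 2.3 (Bounded propagators).** Uniformly over $k\le Tr$ and $\beta\in[b_-,b_+]$, the matrices $\Phi_k,\Phi_k^{-1},P_k$ and their derivatives in $\beta$ are $\mathcal O_P(1)$. The same holds for $P_k^{-1}$ over $r\le k\le Tr$. If $k/r\to0$, then $\Phi_k-I$ and $P_k$ are $o_P(1)$, uniformly in $\beta$.

Appendix A.1 contains the proof. Although the steps $S_k$ depend on the earlier noise, the accumulated noise remains nearly Gaussian.

**Lemma 2.4 (Gaussian representation).** For every deterministic sequence $k\le Tr$ there is a standard Gaussian matrix $G$ with rows $g_i$, on an extension of the probability space, such that

$$\sum_i\big\|z_{k,i}-z_{0,i}\Phi_k(\beta_i)-r^{-1/2}g_iP_k(\beta_i)^{1/2}\big\|^2=o_P(1).\tag{8}$$

Moreover, for every continuous function $\varphi$,

$$Z_k^\top\varphi(B)Z_k=U_k^\top\varphi(B)U_k+\int\varphi P_k\,d\rho+o_P(1).\tag{9}$$

See Appendix A.2. The two lemmas show in particular that $Z_k-Z_0=o_P(1)$ when $k/r\to0$. The iterate therefore needs order $r$ iterations to move.

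We now define the merit function. Let $Q_k=Z_k^\top BZ_k$, and let $N_k$ solve $Q_kN_k+N_kQ_k=h_k$. For a probability measure $\pi$ on $[b_-,b_+]$, set

$$V_k=\|X_k\|^2-\langle N_k,h_k\rangle-\int\beta^{-1}\log\det P_k(\beta)\,d\pi(\beta).\tag{10}$$

Call a sequence $\mathsf n_k$ *negligible* if $\sum_{k<Tr}w_k\mathsf n_k=o_P(1)$ for all deterministic weights $w_k\in[0,1]$, which may depend on $r$.

**Lemma 2.5 (Decrease of the merit function).** Let $t>-b_-$, and suppose that $\pi=\frac{\beta}{\beta+t}\rho+\sigma$ for a nonnegative measure $\sigma$. Put $\hat P_k=\frac{\beta+t}{\beta}P_k$ and

$$\mathcal E_k=\|(B+tI)^{1/2}U_k\|^2+\int\beta\operatorname{Tr}\big(\hat P_k+\hat P_k^{-1}-2I\big)\,d\rho\ \ge0.$$

There is a negligible sequence $\mathsf n_k$ such that, for $r\le k<Tr$,

$$V_{k+1}-V_k\le-\frac vr\,\mathcal E_k+\|S_k\|^2\int(\beta+t)\,d\sigma+\mathsf n_k.\tag{11}$$

The proof is in Appendix A.3. The first and last terms of (10) each fluctuate by order $r^{-1/2}$ per step, and these fluctuations cancel because $\pi$ has mass one. Taking $\sigma=0$ therefore forces $t$ to solve (5).

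### 2.1 Subcritical case

**Theorem 2.6 (Ridge law).** Under Assumptions 2.1 and 2.2, let $\alpha<\alpha_c$ and $k/r\to\infty$. Then, for a standard Gaussian $G\in\mathbb R^{m\times p}$,

$$d\Big(X_k,\ r^{-1/2}(B+\gamma I)^{-1/2}G\Big)\to0.$$

Appendix A.4 gives the proof. Up to negligible terms, the excess of the merit function contracts by the factor $1-vb_-(b_-+\gamma)/r$ at every iteration.

### 2.2 Condensed case

When $\alpha>\alpha_c$, equation (5) has no solution. The Gaussian part can then supply only a fraction $\alpha_c/\alpha$ of the variance that the constraint requires.

**Theorem 2.7 (Condensation).** Under Assumptions 2.1 and 2.2, let $\alpha\ge\alpha_c$ and $b_-\in\operatorname{supp}\mu$. Let $K/r\to\infty$, and draw $k$ uniformly from $\{0,\dots,K-1\}$, independently of the process. Then

$$d\Big((B-b_-I)^{1/2}X_k,\ r^{-1/2}G\Big)\to0,\tag{12}$$

and for every continuous $\varphi$, in probability,

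$$X_k^\top B\varphi(B)X_k\to\Big[\int\frac{\beta\,\varphi(\beta)}{\beta-b_-}\,d\rho+\Big(1-\frac{\alpha_c}{\alpha}\Big)\varphi(b_-)\Big]I_p.\tag{13}$$

The proof is in Appendix A.5.

## 3 Landing on the Random Generalized Stiefel Manifold

We return to the iteration (2) and write $H=X^\top BX-I_p$.

**Assumption 3.1 (Data and step-size).** The spectrum of $B$ lies in $[b_-,b_+]$, and $n/r$ is bounded. Each of $B_\zeta,B_{\zeta'}$ is the average of $r$ outer products of fresh independent $N(0,B)$ vectors. The number $a=2\eta\omega$ is fixed, with $0<ab_+<1$.

The last inequality is the linear stability condition of the deterministic normal step. We consider two kinds of objective, each with an associated subspace $\mathcal K$.

- **Degenerate GEVP.** Here $f(X)=\frac12\operatorname{Tr}(X^\top AX)$ with exact gradients, $A\succeq0$, and $\mathcal K=\ker A$ is invariant under $B$. The nonzero eigenvalues of $A$ lie in a fixed interval $[a_-,a_+]\subset(0,\infty)$, and $\eta$ is fixed with $\eta a_+b_+<2$. The choice $A=0$ is allowed, with no condition on $\eta$.
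- **General objective.** Here $\|\nabla f_\xi(X)\|\le C$ whenever $\|H\|\le1/2$, and $\mathcal K=\mathbb R^n$. We let $\omega\to\infty$, so that the tangential step $\eta$ is small while the normal step $a$ stays fixed.

Let $\Pi$ be the orthogonal projector onto $\mathcal K$, and let $X^\perp=(I-\Pi)X$. We suppose that the restriction $B_{\mathcal K}$ of $B$ to $\mathcal K$ satisfies Assumption 2.1, with $m=\dim\mathcal K$. We write $\Pi X$ in an orthonormal eigenbasis of $B_{\mathcal K}$.

**Proposition 3.2 (Stability).** There is a constant $\varepsilon>0$ with the following property. If $\|H_0\|+\|X_0^\perp\|\le\varepsilon$, one can modify (2), by skipping each step on an event of probability $o(r^{-s})$ for every $s$, so that

$$\|H_k\|+\|X_k^\perp\|\le C(1-c)^k\big(\|H_0\|+\|X_0^\perp\|\big)+\mathcal O(\epsilon_r)$$

and $\|H_k\|+b_+\|X_k^\perp\|^2\le1/2$ for all $k$. Here $\epsilon_r=r^{-1/2}$ for the degenerate GEVP and $\epsilon_r=r^{-1/2}+\eta$ for a general objective.

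See Appendix B.1. With probability tending to one, no step is skipped during polynomially many iterations, so the modification is only a device of the proof.

**Proposition 3.3 (The landing step is a random normal step).** Consider the degenerate GEVP, or a general objective with $\omega/r\to\infty$. For the modified iteration, the process $Z_k=\Pi B^{1/2}X_{r+k}$ satisfies Assumption 2.2 with $v=a^2/2$.

The proof is in Appendix B.2. The conclusions below concern the unmodified iteration (2).

### 3.1 Degenerate GEVP case

The minimizers are exactly the feasible matrices with columns in $\mathcal K$. The next theorem says which of them the method selects.

**Theorem 3.4 (Selection among solutions).** Consider the degenerate GEVP with $\|H_0\|+\|X_0^\perp\|\le\varepsilon$, and fix any $s>1$. For $k,K\le r^s$, the conclusions of Theorems 2.6 and 2.7 hold for $\Pi X_k$, with $B_{\mathcal K}$ in place of $B$, under the conditions on $\alpha,\mu,k,K$ stated there. In both cases $X_k^\perp=o_P(1)$.

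*Proof.* Apply the two theorems to the modified iteration, using Proposition 3.3. Proposition 3.2 bounds $X_k^\perp$. It also shows, by a union bound, that the two iterations agree up to time $r^s$ with probability tending to one. ∎

The case $A=0$ gives (3) and Table 1. In that case the proof also covers a single batch, $\zeta'=\zeta$.

### 3.2 General objective case

When $B$ is known, one may shrink the tangential step while keeping the normal step fixed, much as with a retraction. On a random manifold this works only up to a point. Let $\Psi_B(X)=2\,\mathrm{skew}(\nabla f(X)X^\top B)BX$, whose norm is the stationarity measure of [19].

**Theorem 3.5 (Crossover at $\omega\asymp r$).** Consider a general objective with $X_0\in\mathrm{St}_B(p,n)$, and let $k,K\le r^s$ for a fixed $s>1$.

1. If $\nabla f$ is $C$-Lipschitz, and $\nabla f_\xi$ is unbiased and independent of the batches, then
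$$\frac1K\sum_{j<K}\mathbb E\min\{1,\|\Psi_B(X_j)\|^2\}\le C'\Big(\frac\omega K+\frac1\omega+\frac\omega r\Big).$$
2. If $\omega/r\to\infty$, then the conclusions of Theorems 2.6 and 2.7 hold for $X_k$ under the conditions stated there, whatever $f$ and $X_0$ are.

Appendix B.3 contains the proof. Over $K\gg r$ iterations, the method thus finds nearly critical points when $1\ll\omega\ll r$. When $\omega\gg r$ it forgets the objective, even if it starts at a global minimizer.

## 4 Examples

**Two variance levels.** Take $f=0$, with half of the eigenvalues of $B$ equal to $1$ and half equal to $4$. The lower eigenspace carries a share $1/(2\alpha(1+\gamma))$ of the variance of each feature. At $r=n/2$ we have $\gamma=2$, and the share is $1/3$. At $r=n$ it is $1/2$. At $r=11n/7$ we have $\gamma=-1/2$, and the share is $7/11$. It tends to one as $\alpha\to\infty$. Larger batches therefore slow the drift down but do not remove its effect.

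**A finite critical batch size.** Take $f=0$ and $[b_-,b_+]=[1,2]$, and let $\mu$ have density $2(\beta-1)$. Then $\alpha_c=\int_1^22\beta\,d\beta=3$. With $r=6n$, half of the variance of every feature is carried by a vanishing fraction of the eigenvectors.

**A linear objective.** Take $f(X)=-\langle W,X\rangle$ with $\|W\|=1$, and suppose that $\alpha<\alpha_c$ and $\omega\gg r$. The minimum of $f$ on the manifold is at most $-b_+^{-1/2}$. Nevertheless, Theorem 3.5 gives $f(X_k)\to0$ in probability.

## 5 Conclusion

We have determined where the stochastic landing method lands when the objective does not decide. The answer is a Gaussian law with a ridge parameter set by the batch size, together with a condensed part for large batches. Our results require Gaussian data, bounded conditioning and fixed $p$, and Theorem 2.7 describes a typical iteration rather than the last one. The window $\omega\asymp r$ and degenerate problems whose kernel is not invariant under $B$ remain open.

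## A Proofs for Section 2

We often drop the index $k$ and mark the index $k+1$ by a plus sign. The symbol $\simeq$ denotes equality up to a negligible sequence. The inverse of a singular matrix is set to zero, and inequalities need only hold with probability tending to one.

Assumption 2.2 is preserved, with the same constants, when time is shifted by any deterministic amount depending on $r$. All estimates in probability below are therefore uniform over such shifts.

We use three kinds of negligible sequence.

- **(N1)** Sequences bounded in norm by a single $\mathcal O_P(1)$ variable times a sequence that is $o(1/r)$. This follows from Markov's inequality.
- **(N2)** Sequences $L_kY_k$, where the $L_k$ are $\mathcal F_k$-measurable linear maps with operator norms uniformly $\mathcal O_P(1)$, and $Y_k=\mathcal O(1/r)$ is $\mathcal F_{k+1}$-measurable with $\mathbb E_kY_k=o(1/r)$. Replace $L_k$ by zero when its norm exceeds a large constant. The martingale part of the sum then has second moment at most $CT/r$, and (N1) covers the rest.
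- **(N3)** Sequences bounded by $\|Y_k\|\|\epsilon_k\|$, where $Y_k=\mathcal O(1/r)$, $\max_k\|\epsilon_k\|=\mathcal O_P(1)$, and $\epsilon_k=o_P(1)$ along every deterministic sequence $k$. Indeed, truncation gives $r^{-1}\sum_k\|\epsilon_k\|^2=o_P(1)$, and Cauchy–Schwarz applies.

### A.1 Proof of Lemma 2.3

Equation (6) gives $Z^+-Z=\mathcal O(r^{-1/2})$, and hence $Q^+-Q=\mathcal O(r^{-1/2})$. Independence gives $Z^\top BG=\mathcal O(1)$. Since $Q\succeq b_-I/2$, the operator $N\mapsto QN+NQ$ has a bounded inverse that is Lipschitz in $Q$. Therefore $N=\mathcal O(r^{-1/2})$, and

$$h^+-h=-(QS+SQ)+\mathcal O(1/r),\qquad N^+-N=-S+\mathcal O(1/r).\tag{14}$$

Allow $\beta$ to be complex with $|\beta|\le2b_+$, and put

$$E_k(\beta)=F_k(I-\beta N_{k+1})-(I-\beta N_k).$$

By (14), $\bar E_k=\sup_\beta\|E_k(\beta)\|$ is $\mathcal O(1/r)$. By a union bound, with probability tending to one, all of $S_k,D_k,N_k,\bar E_k$ with $k\le Tr$ have norm at most $r^{-1/4}$. On this event,

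$$\Phi_{k+1}(I-\beta N_{k+1})=\Phi_k(I-\beta N_k)\big[I+(I-\beta N_k)^{-1}E_k\big].\tag{15}$$

It follows that $\|\Phi_k^{\pm1}\|_2\le4\exp(4\sum_{j<Tr}\bar E_j)=\mathcal O_P(1)$. Next, (7) gives

$$P_k=\Phi_k^\top\Sigma_k\Phi_k,\qquad\Sigma_k=\beta^2\sum_{j<k}\Phi_j^{-\top}S_j^2\Phi_j^{-1}.$$

Since $\sum_{j<Tr}\|S_j\|^2=\mathcal O_P(1)$, both $\Sigma_k$ and $P_k$ are uniformly $\mathcal O_P(1)$. All these matrices are holomorphic in $\beta$, so Cauchy's estimate bounds their derivatives on $[b_-,b_+]$.

For fixed real $\beta$, (N2) lets us replace $S_j^2$ by $\mathbb E_j[S_j^2]$ in $\Sigma_r$. This gives

$$\lambda_{\min}(\Sigma_r(\beta))\ge\frac{vb_-^2}{\sup_{j\le r,\,\beta'}\|\Phi_j(\beta')\|_2^2}-o_P(1).$$

A finite net and the derivative bound make this uniform in $\beta$. Since $\Sigma_k\succeq\Sigma_r$ for $k\ge r$, the bounds on $P_k^{-1}$ follow.

Finally, if $k/r\to0$, then $\sum_{j<k}\bar E_j$ and $\sum_{j<k}\|S_j\|^2$ are $o_P(1)$. The last claim follows from (15) and the formula for $P_k$. ∎

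### A.2 Proof of Lemma 2.4

**Removing the remainder.** Let $M_k$ have rows

$$m_{k,i}=-\beta_i\sum_{j<k}g_{j,i}S_j\Phi_j(\beta_i)^{-1},$$

where $g_{j,i}$ are the rows of $G_j$. We have $\Phi_{j+1}^{-1}=F_j^{-1}\Phi_j^{-1}$, and $F_j^{-1}=I+\beta S_j+\mathcal O(1/r)$ on the event used in A.1. Solving (6) row by row gives

$$z_{k,i}=\big(z_{0,i}+r^{-1/2}m_{k,i}+e_{k,i}\big)\Phi_k(\beta_i),$$

where

$$e_{k,i}=\sum_{j<k}\big[R_j-r^{-1/2}B^2G_jS_j^2+\mathcal O(r^{-3/2})\big]_i\,\Phi_j(\beta_i)^{-1}$$

and $[\cdot]_i$ denotes row $i$. By (N1) and (N2), $\sum_i\|e_{k,i}\|^2=o_P(1)$.

**Making the martingale Gaussian.** Fix $\delta>0$. By A.1 and the Arzelà–Ascoli theorem, for large $r$ the pair $(\Phi_k,\Sigma_k)$ lies with probability at least $1-\delta$ in a fixed compact set of continuous functions on which $\Phi^{-1}$ is bounded.

Given $\delta'>0$, choose a finite net of this set and add $\delta'I$ to the second components. We obtain deterministic pairs $(\Phi^\ell,\Sigma^\ell)$, $\ell\le L$, independent of $r$, with $\Phi^\ell$ invertible and $\Sigma^\ell\succ0$. On the event above, some index $\ell=\ell_*$ satisfies

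$$\|\Phi_k-\Phi^\ell\|\le\delta',\qquad0\preceq\Sigma^\ell-\Sigma_k\preceq2\delta'I\qquad\text{on }[b_-,b_+].\tag{16}$$

Off that event, set $\ell_*=1$.

For each $\ell$, let $\tau$ be the largest $j\le k$ such that $\Sigma_j\preceq\Sigma^\ell$ on $[b_-,b_+]$. Since $\Sigma_j$ increases with $j$, the event $\{j<\tau\}$ is determined by $(\mathcal F_j,S_j)$. Hence, for any row vectors $\theta_i$,

$$\exp\Big(\mathrm i\sum_i\langle\theta_i,m_{j\wedge\tau,i}\rangle+\tfrac12\sum_i\theta_i\Sigma_{j\wedge\tau}(\beta_i)\theta_i^\top\Big)$$

is a bounded martingale in $j$.

Define $M^\ell$ by adding to $M_\tau$ conditionally independent Gaussian rows with covariances $\Sigma^\ell(\beta_i)-\Sigma_\tau(\beta_i)$. The martingale identity computes the characteristic function of $M^\ell$ given $\mathcal F_0$. It shows that $M^\ell$ is independent of $\mathcal F_0$ and has independent $N(0,\Sigma^\ell(\beta_i))$ rows. With $P^\ell=\Phi^{\ell\top}\Sigma^\ell\Phi^\ell$, we can therefore write

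$$m_i^\ell\Phi^\ell(\beta_i)=g_i^\ell P^\ell(\beta_i)^{1/2},$$

where $G^\ell$ is standard Gaussian and independent of $\mathcal F_0$.

When (16) holds, $\tau=k$, and the added rows have total conditional second moment at most $2\delta'mp$. The matrix square root is uniformly continuous on bounded sets, and $\max_\ell\|G^\ell\|^2/r\to p/\alpha$ in probability. So if $\delta'$ is small enough, the left side of (8) with $G^{\ell_*}$ in place of $G$ is at most $\delta$, with probability at least $1-3\delta$ for large $r$.

**Removing the random index.** For every Borel set $\mathcal A$, we have $\mathbb P(G^{\ell_*}\in\mathcal A)\le\sum_\ell\mathbb P(G^\ell\in\mathcal A)$. Thus $G^{\ell_*}$ has density at most $L$ with respect to the standard Gaussian measure.

Talagrand's inequality [18] (see also [2]) states that, in any dimension, the squared 2-Wasserstein distance from a law to the standard Gaussian is at most twice its relative entropy. Hence there is a standard Gaussian $G$ with $\mathbb E\|G-G^{\ell_*}\|^2\le2\log L$. This error vanishes after division by $r$. Letting $\delta\to0$ sufficiently slowly proves (8).

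**Quadratic forms.** For a standard Gaussian $G$ and a continuous $\psi$, Chebyshev's inequality gives, in probability,

$$\frac1r\sum_i\psi(\beta_i)g_i^\top g_i\to\Big(\int\psi\,d\rho\Big)I,\qquad\frac1{\sqrt r}\sum_i\psi(\beta_i)z_{0,i}^\top g_i\to0.\tag{17}$$

The second limit requires $G$ to be independent of $Z_0$. By a finite net, both limits are uniform over compact sets of functions $\psi$. They consequently apply to random functions built from $\Phi_k$ and $P_k^{1/2}$.

Both limits hold for each $G^\ell$, and hence for $G^{\ell_*}$. Expanding $Z_k^\top\varphi(B)Z_k$ and then letting $\delta\to0$ proves (9). ∎

### A.3 Proof of Lemma 2.5

Let $\bar\beta=\int\beta\,d\rho$. Since $\|X\|^2=\langle Z,B^{-1}Z\rangle$, equation (6) gives

$$\begin{aligned}\|X^+\|^2-\|X\|^2={}&-2\langle I+h,S+D\rangle-2r^{-1/2}\langle Z,GS\rangle+2\langle B^{-1}Z,R\rangle\\&+\big\langle S^2,(Z+r^{-1/2}G)^\top B(Z+r^{-1/2}G)\big\rangle+\mathcal O(r^{-3/2}).\end{aligned}$$

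The second and third terms are negligible by (N2), and $\langle h,D\rangle=\mathcal O(r^{-3/2})$. The matrix paired with $S^2$ equals $Q+\bar\beta I+o(1)$. Therefore

$$\|X^+\|^2-\|X\|^2\simeq-2\operatorname{Tr}(S+D)-2\langle h,S\rangle+\langle S^2,Q+\bar\beta I\rangle.$$

By (14) and the identity $QN+NQ=h$,

$$\langle N^+,h^+\rangle-\langle N,h\rangle=-2\langle h,S\rangle+2\langle S^2,Q\rangle+\mathcal O(r^{-3/2}).$$

By (7), $\log\det P^+=2\log\det F+\log\det(P+\beta^2S^2)$. A Taylor expansion, Lemma 2.3 and (N1) give, uniformly in $\beta$,

$$\beta^{-1}\big(\log\det P^+-\log\det P\big)\simeq-2\operatorname{Tr}(S+D)+\beta\langle S^2,P^{-1}-I\rangle.$$

Insert these three expressions into (10). The terms $\operatorname{Tr}(S+D)$ and $\langle h,S\rangle$ cancel, leaving

$$V^+-V\simeq-\langle S^2,\mathcal D\rangle,\qquad\mathcal D=Q-\bar\beta I+\int\beta(P^{-1}-I)\,d\pi.$$

Now apply (9) with $\varphi(\beta)=\beta+t$. Since $Z^\top Z=I+h$,

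$$Q+tI=U^\top(B+tI)U+\int\beta\hat P\,d\rho+\epsilon_k,$$

with $\epsilon_k$ as in (N3). The decomposition of $\pi$ gives

$$\int(\beta+t)\,d\pi=\bar\beta+\int(\beta+t)\,d\sigma,\qquad\int\beta P^{-1}d\pi\succeq\int\beta\hat P^{-1}d\rho.$$

Consequently $\mathcal D\succeq\mathcal D'-\big(\int(\beta+t)\,d\sigma\big)I+\epsilon_k$, where

$$\mathcal D'=U^\top(B+tI)U+\int\beta\big(\hat P+\hat P^{-1}-2I\big)d\rho.$$

The matrix $\mathcal D'$ is positive semidefinite, $\mathcal F_k$-measurable and uniformly $\mathcal O_P(1)$, and its trace is $\mathcal E_k$. By (N2),

$$\langle S^2,\mathcal D'\rangle\simeq\langle\mathbb E_k[S^2],\mathcal D'\rangle\ge v\mathcal E_k/r.$$

The term $\langle S^2,\epsilon_k\rangle$ is negligible by (N3), and (11) follows. ∎

### A.4 Proof of Theorem 2.6

Fix $T$, and shift time so that the iteration of interest has index $Tr$. By (5), we may apply Lemma 2.5 with $t=\gamma$ and $\sigma=0$. Define

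$$\mathcal H_k=\|B^{-1/2}U_k\|^2+\int\frac{\operatorname{Tr}\hat P_k-p-\log\det\hat P_k}{\beta+\gamma}\,d\rho.$$

Equation (9) with $\varphi(\beta)=1/\beta$ gives $V_k=V_*+\mathcal H_k+\epsilon_k$, where $\epsilon_k$ is as in (N3) and

$$V_*=p\int\frac{1-\log(\beta/(\beta+\gamma))}{\beta+\gamma}\,d\rho.$$

For $x>0$,

$$(\sqrt x-1)^2\le x-1-\log x\le x+x^{-1}-2.\tag{18}$$

The second inequality gives $\mathcal E_k\ge b_-(b_-+\gamma)\mathcal H_k$. With $c=vb_-(b_-+\gamma)$, inequality (11) becomes

$$V_{k+1}-V_*\le(1-c/r)(V_k-V_*)+\mathsf n_k$$

for another negligible sequence. Iterating from $r$ to $Tr$ yields

$$\mathcal H_{Tr}\le e^{-c(T-1)}\mathcal H_r+o_P(1).$$

By (8), the first limit in (17), and the first inequality in (18),

$$\big\|X_{Tr}-r^{-1/2}(B+\gamma I)^{-1/2}G\big\|^2\le2\mathcal H_{Tr}+o_P(1).$$

By Lemma 2.3, $\mathcal H_r$ is bounded in probability uniformly over time shifts, and hence uniformly in $T$. Let $r\to\infty$ and then $T\to\infty$. ∎

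### A.5 Proof of Theorem 2.7

Fix $\delta>0$ and put $t=-b_-+\delta$. Since $\alpha\ge\alpha_c$, the measure $\frac{\beta}{\beta+t}\rho$ has mass less than one. Complete it to a probability measure $\pi$ by adding a multiple $\sigma$ of the restriction of $\rho$ to $[b_-,b_-+\delta]$. This is possible because $b_-\in\operatorname{supp}\mu$. Then $\pi\le C_\delta\rho$ and $\int(\beta+t)\,d\sigma\le2\delta$.

Summing (11) gives

$$\frac vr\sum_{k=r}^{Tr-1}\mathcal E_k\le V_r-V_{Tr}+2\delta\sum_{k<Tr}\|S_k\|^2+o_P(1).$$

The variable $V_r$ is bounded in probability, uniformly in $T$. Equation (9) with $\varphi=1$ gives $\int\operatorname{Tr}P_{Tr}\,d\rho\le p+o_P(1)$. Since $\log\det P\le\operatorname{Tr}P$, it follows that $-V_{Tr}\le pC_\delta/b_-+o_P(1)$. Finally, $\mathbb E\sum_{k<Tr}\|S_k\|^2\le CT$. Therefore

$$\limsup_{T\to\infty}\limsup_{r\to\infty}\frac1{Tr}\sum_{k=r}^{Tr-1}\mathbb E\min\{1,\mathcal E_k\}\le C\delta.$$

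As in A.4, equations (8), (17) and (18) give, for each such $k$,

$$\|(B+tI)^{1/2}X_k-r^{-1/2}G\|^2\le2\mathcal E_k/b_-+o_P(1).$$

Replacing $t$ by $-b_-$ changes the matrix on the left by at most $\sqrt\delta\|X_k\|\le C\sqrt\delta$ in norm.

Divide $\{0,\dots,K-1\}$ into windows of length $Tr$. The estimates are uniform over the windows. Their first $r$ indices and the incomplete last window account for a fraction at most $1/T+Tr/K$ of all indices. Let $r\to\infty$, then $T\to\infty$, then $\delta\to0$. This proves (12).

If $\varphi$ vanishes near $b_-$, then (13) follows from (12) and (17). If $\varphi$ is constant, it follows from $h_k=o_P(1)$ and (4). Such functions span a dense subspace of $C[b_-,b_+]$, and both sides of (13) are bounded in norm by $C\sup|\varphi|$. This proves (13). ∎

## B Proofs for Section 3

Write $Y=B_\zeta X$, $Y'=B_{\zeta'}X$, $S=a(X^\top Y-I)$ and $Q=X^\top B^2X$. Abbreviate $\nabla f_\xi(X)$ to $\nabla$. Then (2) reads

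$$X^+=X-Y'S-\eta\,\nabla\,Y^\top Y'+\eta\,Y\nabla^\top Y'.\tag{19}$$

### B.1 Proof of Proposition 3.2

Consider the degenerate GEVP, and condition on an iterate for which $u=\|H\|+\|X^\perp\|$ is small. Put

$$\chi=\|X^\top(Y-BX)\|+\|X^\top BY'-Q\|+\|Y^\top Y'-Q\|+\|\nabla^\top(Y'-BX)\|.$$

For $W\in\mathbb R^{n\times p}$ independent of a batch, the matrix $W^\top(B_\zeta-B)X$ is an average of $r$ independent centered products of Gaussian variables. It is therefore $\|W\|\,\mathcal O(r^{-1/2})$. Applying this to each batch in turn gives $\chi=\mathcal O(r^{-1/2})$.

An $n\times r$ standard Gaussian matrix has spectral norm greater than $\sqrt n+\sqrt r+x$ with probability at most $e^{-x^2/2}$ [10]. Hence $\|B_\zeta\|_2,\|B_{\zeta'}\|_2\le C_1$ outside an event of probability $2e^{-r/2}$. Suppose that these bounds hold and that $\chi\le1$.

Both $\mathcal K$ and its orthogonal complement are invariant under $B$, so $X^\top B\nabla=X^{\perp\top}BAX^\perp$. This yields

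$$\|S-aH\|\le C\chi,\qquad\|X^\top B\nabla\|+\|\nabla^\top Y'\|\le C(u^2+\chi),\qquad\|X^+-X\|\le C(u+\chi).$$

Substituting into (19), we obtain

$$\begin{aligned}\|H^+\|&\le\|H-a(QH+HQ)\|+C(u^2+\chi),\\ \|(X^+)^\perp\|&\le\|X^\perp-\eta AX^\perp Q\|+C(\|H\|+u^2+\chi).\end{aligned}$$

The spectrum of $Q$ lies in $[(1-u)b_-,(1+u)b_+]$. Since $ab_+<1$ and $\eta a_+b_+<2$, the two linear maps on the right are contractions by a fixed factor when $u$ is small.

Take $e=L\|H\|+\|X^\perp\|$ with $L$ a large constant. Then, for a small constant $\varepsilon_0$,

$$e\le\varepsilon_0\quad\Longrightarrow\quad e^+\le(1-c)e+C_2\chi.$$

Skip the step unless both spectral bounds hold and $\chi\le\min\{1,c\varepsilon_0/C_2\}$. By Markov's inequality with arbitrarily high moments, skipping has probability $o(r^{-s})$ for every $s$. The modified iteration preserves $e\le\varepsilon_0$ and satisfies

$$e^+\le(1-c)e+C_2\chi+\varepsilon_0\mathbf 1_{\mathrm{skip}}.$$

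Iterating and applying Minkowski's inequality proves the proposition with $\varepsilon=\varepsilon_0/L$.

For a general objective, $X^\perp=0$, and the last two terms of (19) have norm at most $C\eta$ under the spectral bounds. The same argument applies with $\chi$ replaced by $\eta$ plus its first two terms. For $f=0$ only those two terms are needed, so the batches need not be independent. ∎

### B.2 Proof of Proposition 3.3

After $r$ iterations, $H$ and $X^\perp$ are $\mathcal O(r^{-1/2})$. Since $h=H-X^{\perp\top}BX^\perp$, condition 1 of Assumption 2.2 holds.

The matrix $X^\top Y$ is a sample covariance of $r$ Gaussian vectors with covariance $J=I+H\succeq I/2$. Hence $S=\mathcal O(r^{-1/2})$, and

$$\mathbb E_k[S^2]=a^2\Big(H^2+\frac{J^2+J\operatorname{Tr}J}{r}\Big)\succeq\frac{a^2}{2r}I.$$

This is condition 2.

Write $B_{\zeta'}=r^{-1}B^{1/2}\Gamma\Gamma^\top B^{1/2}$ with $\Gamma\in\mathbb R^{n\times r}$ standard Gaussian. Write also $B^{1/2}X=\Omega J^{1/2}$ with $\Omega^\top\Omega=I$. Given the past, $W=\Gamma^\top\Omega$ is standard Gaussian and independent of $(I-\Omega\Omega^\top)\Gamma$. Using an auxiliary independent standard Gaussian $G'\in\mathbb R^{p\times p}$, define

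$$\Xi=W^\top W/r,\qquad\bar G=(I-\Omega\Omega^\top)\Gamma W(W^\top W)^{-1/2}+\Omega G'.$$

Then $\bar G$ is standard Gaussian and independent of the past and of $(W,S)$. This remains true when $\zeta'=\zeta$, because $S$ is then determined by $W$ and the past. So $G=\Pi\bar G$ satisfies condition 3. Direct substitution gives

$$B^{-1/2}Y'=B^{1/2}X(I+D')+r^{-1/2}\bar G+\Delta,$$

where

$$D'=J^{-1/2}(\Xi-I)J^{1/2},\qquad\Delta=r^{-1/2}\big[(I-\Omega\Omega^\top)\bar G\,\Xi^{1/2}J^{1/2}-\bar G\big].$$

Both $D'$ and $\Delta$ are $\mathcal O(r^{-1/2})$. Since $\Delta$ is linear in $\bar G$, we have $\mathbb E_k[\Delta S]=0$.

For the degenerate GEVP, $\Pi\nabla=0$ and

$$\nabla^\top Y'=X^{\perp\top}ABX^\perp+\nabla^\top(B_{\zeta'}-B)X=\mathcal O(1/r).$$

Multiplying (19) by $\Pi B^{1/2}$ gives (6) with

$$D=D'S-\eta\nabla^\top Y',\qquad R=-B\Pi\Delta S+\eta\,\Pi B^{1/2}(Y-BX)\nabla^\top Y'.$$

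Both are $\mathcal O(1/r)$, and $\mathbb E_k[R]=0$ because the two batches are independent. When $A=0$, the second term of $R$ is absent and this independence is not needed.

For a general objective, take $D=D'S$ and add the contribution of the last two terms of (19) to $R=-B\Delta S$. That contribution is $\mathcal O(\eta)=o(1/r)$.

In both cases, the correction for a skipped step is $o(1/r)$ by Hölder's inequality, and we absorb it into $R$. This proves condition 4. ∎

### B.3 Proof of Theorem 3.5

Part 2 follows from Proposition 3.3 exactly as Theorem 3.4 did.

For part 1 we use Fletcher's Lagrangian, as in [19], but without its penalty term. Let $\lambda(X)$ solve

$$2(Q\lambda+\lambda Q)=X^\top B\nabla f+\nabla f^\top BX.$$

On $\{\|H\|\le1/2\}$, the map $\lambda$ is bounded and Lipschitz with constants independent of $r$, and $\mathcal L=f-\langle\lambda,H\rangle$ has bounded oscillation. The matrix $\mathrm{grad}f=\nabla f-2BX\lambda$ is orthogonal to $BXH$. Since $\Psi_B$ is orthogonal to $BX\lambda$,

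$$\langle\mathrm{grad}f,\Psi_B\rangle=2\|\mathrm{skew}(\nabla fX^\top B)\|^2\ge c\|\Psi_B\|^2.$$

Let $\delta X=X^+-X$ be a step of the modified iteration. Smoothness gives

$$\mathcal L(X^+)-\mathcal L(X)\le\langle\mathrm{grad}f,\delta X\rangle+C\|\delta X\|^2+C\|\delta X\|\|H^+\|.$$

By Proposition 3.2 and (19), both $\delta X$ and $H^+$ are $\mathcal O(r^{-1/2}+\eta)$. Moreover, $\mathbb E_k[\delta X]=-\eta\Psi_B-aBXH+o(1/r)$. Taking expectations and summing over $K$ steps yields

$$\frac1K\sum_{j<K}\mathbb E\|\Psi_B(X_j)\|^2\le C\Big(\frac1{\eta K}+\eta+\frac1{\eta r}\Big).$$

Substitute $\eta=a/(2\omega)$. The unmodified iteration differs from the modified one before time $r^s$ with probability $o(1/r)$, which the term $\omega/r$ absorbs. ∎
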